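# The Price of Switching: Tight Lower Bounds for CRPO in Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-rectified policy optimization (CRPO) solves safe reinforcement learning problems without dual variables. It takes a natural policy gradient (NPG) step on a violated constraint if there is one, and on the reward otherwise. We determine how far its $O(1/\sqrt T)$ guarantee can be improved. On a problem with three states and one constraint, CRPO needs $\Omega(\log|\mathcal A|/((1-\gamma)^4\epsilon^2))$ iterations, even with exact values and with stepsizes chosen in full knowledge of the problem. This bound is tight, and it shows that the published dependence on the discount factor cannot hold. We then remove the switching rule. With $p$ constraints, the best sequence of single-objective NPG steps has worst-case length $\Theta(p/((1-\gamma)^2\epsilon))$. For one constraint, an explicit algorithm attains this optimum with a single switch and without Slater's condition. Hence the $1/\sqrt T$ rate of CRPO is caused by its immediate switches.

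## 1 Introduction

In safe reinforcement learning (SRL), an agent maximizes a discounted reward while keeping several discounted costs below given limits. **Primal-dual** methods combine the reward and the costs through Lagrange multipliers. The **primal** method CRPO of Xu, Liang and Lan (2021) works on one of them at a time, and changes its objective as soon as the policy crosses the constraint boundary. Its authors present these immediate switches as a main advantage. For tabular NPG, they state an error bound of order $\sqrt{|\mathcal S||\mathcal A|}/((1-\gamma)^{1.5}\sqrt T)$.

Unconstrained NPG is much faster than this, and so are several later primal-dual methods. The gap could come from the analysis, the stepsizes, the switching rule, or the use of one objective per step. This leads to two questions.

▷ Can a sharper analysis or a better stepsize rule improve the rate of CRPO?

▷ If not, what is the best rate of single-objective NPG steps taken in any order?

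We answer both up to universal constants.

### 1.1 Main Contributions

Write $H=1/(1-\gamma)$ and $A=|\mathcal A|$.

**The Complexity of CRPO:** We show that CRPO has worst-case iteration complexity $\Theta(H^4\log A/\epsilon^2)$. For each accuracy, one three-state problem gives the lower bound for all stepsizes, all tolerances up to $H/4$, and all ways of selecting the output from the iterates. Consequently, the factor $(1-\gamma)^{-1.5}$ in the original guarantee must be replaced by $(1-\gamma)^{-2}$.

**The Limit of All Switching Rules:** When the order of the steps is also free, the complexity with $p$ constraints is $\Theta(pH^2/\epsilon)$. For $p=1$ we give a dual-free algorithm that attains it. For $p\ge2$ the matching schedule is obtained by an existence argument.

The lower bounds do not hide information from the algorithm. They rest on an exact identity: each NPG step in effect charges a state the KL divergence by which its policy moves. These charges accumulate even when reward and cost steps undo each other.

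### 1.2 Related Work

**Safe RL:** CRPO descends from the switching methods of Polyak (1967) and Lan and Zhou (2020). Liu et al. (2021) observed a $T^{-1/2}$ decay for CRPO in experiments, and gave a primal-dual method with an $\tilde O(1/T)$ rate under Slater's condition. Gladin et al. (2023) obtained linear convergence by cutting planes under further assumptions, including ergodicity. These methods take steps on weighted sums of the objectives, so our lower bounds do not apply to them, and we do not claim to outperform them. The work closest to our first question is Upadhyay et al. (2025). They give penalty and continuous-time arguments suggesting that Euclidean switching methods gain nothing from smoothness. We know of no earlier iteration lower bound specific to CRPO.

**Finite-Time Analysis of Policy Optimization:** Our upper bounds use the regret analysis of Even-Dar et al. (2009) and the monotonicity of NPG (Agarwal et al., 2021). Lemma 4 below is a discrete, multi-objective counterpart of the central path property of Müller and Cayci (2024). The statewise KL term also appears in Li and Tsuchiya (2026), who compensate for it to improve regret upper bounds. For unconstrained finite-horizon NPG, Barua and Khodadadian (2026) prove a constant-stepsize lower bound, which vanishes as the stepsize grows. Our bounds hold for every stepsize sequence.

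## 2 Problem Formulation and Preliminaries

### 2.1 Markov Decision Process

Consider a finite MDP with transition kernel $\mathsf P$, initial distribution $\xi$, discount factor $\gamma$, and $A\ge2$ actions. The reward $c_0$ and costs $c_1,\dots,c_p$ take values in $[-1,1]$. Let $J_i(\pi)$ be the expected discounted sum of $c_i$.

To make every step an ascent step, define the payoff vector $g=(c_0,-c_1,\dots,-c_p)$. Let $V^i_\pi$ and $Q^i_\pi$ be the value functions of $g_i$. Thus $J_0(\pi)=V^0_\pi(\xi)$, and $J_i(\pi)=-V^i_\pi(\xi)$ for $i\ge1$.

Let $\nu^\pi_\rho$ be the normalized discounted state visitation distribution from an initial distribution $\rho$. The performance difference lemma (Kakade and Langford, 2002) states that

$$V^i_\pi(\rho)-V^i_{\pi'}(\rho)=H\,\mathbb E_{s\sim\nu^\pi_\rho}\big\langle\pi(\cdot|s)-\pi'(\cdot|s),\,Q^i_{\pi'}(s,\cdot)\big\rangle.\tag{1}$$

### 2.2 Safe Reinforcement Learning Problem

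The problem is to maximize $J_0(\pi)$ subject to $J_i(\pi)\le d_i$ for $i=1,\dots,p$. We assume that it is feasible and let $\pi^*$ be optimal. The errors of a policy are

$$e_0(\pi)=J_0(\pi^*)-J_0(\pi),\qquad e_i(\pi)=J_i(\pi)-d_i\quad(i\ge1).$$

### 2.3 Policy Parameterization and Single-Objective Steps

We use softmax policies $\pi_t(a|s)\propto\exp w_t(s,a)$. A **run** of length $T$ is any sequence

$$w_0=0,\qquad w_{t+1}=w_t+\beta_t\bar Q_t,\qquad\|\bar Q_t-Q^{i_t}_{\pi_t}\|_\infty\le\zeta\qquad(0\le t<T),$$

with objectives $i_t\in\{0,\dots,p\}$ and stepsizes $\beta_t\ge0$. This is the NPG update of Xu et al. with $\beta_t=\alpha/(1-\gamma)$. We call $\zeta$ the critic error, and call the run **exact** if $\zeta=0$.

A run is **$\epsilon$-accurate** if some random choice $\pi_{\rm out}$ among $\pi_0,\dots,\pi_T$ satisfies $\mathbb E[e_i(\pi_{\rm out})]\le\epsilon$ for all $i=0,\dots,p$. In our lower bounds, every choice may depend on the entire problem.

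## 3 CRPO and a One-Switch Variant

CRPO sets $i_t=0$ if every estimated constraint violation is at most a tolerance $\eta_t$. Otherwise it selects a constraint that fails this test. It outputs a uniformly random iterate among those with $i_t=0$.

Our first lower bound uses only a weak consequence of this rule. Call a run **prompt** if

- it takes a reward step only when $e_i(\pi_t)\le H/2$ for all $i\ge1$, and
- it takes a step on constraint $i$ only when $e_i(\pi_t)\ge-H/2$.

CRPO is prompt whenever $|\eta_t|\le H/4$ and its constraint estimates have error at most $H/4$.

The following algorithm is deliberately not prompt. It keeps reducing the cost after the constraint is met, and only then turns to the reward.

> **Algorithm 1: One-Switch Policy Optimization** ($p=1$)
>
> 1. Set $N=\lceil32H^2/\epsilon\rceil$, $\beta=(\log A)/H$, and $\lambda_k=1-k/N$.
> 2. Take $N$ cost steps with stepsize $\beta$.
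> 3. For $k=0,1,\dots$:
>    - If $J_1(\pi_{N+k})>d_1+\epsilon$, **output** the random choice between $\pi_{N+k-1}$ and $\pi_{N+k}$ whose expected cost is $d_1+\epsilon$.
>    - Otherwise, if $\lambda_k\le\epsilon/(8H)$, **output** $\pi_{N+k}$.
>    - Otherwise, take a reward step with stepsize $\beta/(\lambda_k\lambda_{k+1})$.

After $k$ reward steps, the cost accounts for a fraction $\lambda_k$ of the total stepsize. The algorithm therefore sweeps through the trade-offs between cost and reward until the cost budget is spent.

## 4 Complexity Analysis

### 4.1 Immediate Switching

**Theorem 1.** *Let $\gamma\ge1/2$, let $A\ge3$ be odd, and let $0<\epsilon\le H/128$. There is an SRL problem with three states, $A$ actions, one constraint, and a policy with $J_1=d_1-H$, on which every prompt $\epsilon$-accurate run with critic error $\zeta\le\epsilon/H$ has length*

$$T>\frac{H^4\log(A/2)}{4096\,\epsilon^2}.$$

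Only one state of this problem involves a decision, so state-dependent stepsizes do not help either.

*Outline of Proof Idea.* The agent can wait, which earns a small reward at no cost. It can also exit to one of two absorbing states, where reward and cost both equal $+1$ or both equal $-1$. Waiting is optimal. A step of size $\beta$ favors waiting by $O(\beta\epsilon/H)$. However, switching moves probability back and forth between the exits, which charges the waiting state about $\min\{(\beta H)^2,\beta H\}$ per step. The amortized net gain is $O(\epsilon^2/H^4)$ per step, while a total gain of $\log(A/2)$ is required. Appendix A gives the proof.

Known techniques give a matching upper bound.

**Theorem 2.** *On every feasible SRL problem, exact CRPO with $\beta_t=\epsilon/H^3$, $\eta_t=\epsilon$ and $T\ge2H^4\log A/\epsilon^2$ satisfies $\mathbb E[e_i(\pi_{\rm out})]\le\epsilon$ for all $i$.*

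**Remark 1 (the published rate).** Take $A=3$, $T\ge H^2$ and $\epsilon=H^2/(128\sqrt T)$ in Theorem 1. Then no prompt run of length $T$ with critic error at most $H/(128\sqrt T)$ is $\epsilon$-accurate. Theorem 1 of Xu et al. asserts an error of $O(H^{1.5}/\sqrt T)$ here. It uses a tolerance of that order, and its proof works on the event that the critic error is at most $3/\sqrt{HT}$. For large $H$ both meet our hypotheses, so the asserted bound fails.

The proof of their Lemma 7 replaces $\|w_{t+1}-w_t\|_2$ by $\alpha\|\bar Q_t\|_2$, which omits the factor $(1-\gamma)^{-1}$ of the update. Their $1/\sqrt T$ dependence is unaffected.

The example can also be made ergodic, as their critic requires. Use the discount factor $\gamma'=(1+\gamma)/2$, and reset to the initial state $s_0$ with probability $1-\gamma/\gamma'$ at each step. Substitution in the Bellman equation shows that the new action values are $Q^i_\pi+V^i_\pi(s_0)$. Thus the policy updates are unchanged, while $H$ and each $J_i$ double.

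**Remark 2 (speed requires a large excursion).** In the problem of Theorem 1, every policy satisfies $e_0+e_1\ge0$ by Lemma 1. Hence a run that beats the bound, under any switching rule, must contain a policy whose optimality gap or constraint violation exceeds $H/2$.

### 4.2 Arbitrary Switching

A general run may use each objective in one long block, so the oscillation behind Theorem 1 need not occur. A different obstruction remains.

**Theorem 3.** *Let $\gamma\ge1/2$, $p\ge1$ and $0<\epsilon\le H/800$. There is a feasible SRL problem with $p$ constraints on which every exact $\epsilon$-accurate run has length*

$$T>\frac{(p+1)H^2}{50000\,\epsilon}.$$

For $p=1$ this problem has five states and $O(H^2/\epsilon)$ actions. In general it has $\log A=O(p^2\log(H/\epsilon))$. In particular, a single constraint already rules out a size-independent linear rate for single-objective steps.

*Outline of Proof Idea.* We arrange the exit payoffs on a circle for each pair of objectives. Waiting can prevail only when the accumulated stepsizes are nearly balanced. For each pair, these totals follow a staircase in the plane. Steps along a ray from the origin would be almost free, but a balanced staircase with $n$ steps is charged an $\Omega(1/n)$ fraction of its length. A constant fraction of the pairs have $n=O(T/p)$. Appendix B gives the proof.

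The next two results show that Theorem 3 is tight.

**Theorem 4.** *For every feasible SRL problem and every $\epsilon>0$, there is an exact run of length $T=(p+1)\lceil3H^2/\epsilon\rceil$, with $p$ switches, such that $e_i(\pi_T)\le\epsilon$ for all $i$.*

**Theorem 5.** *On every feasible SRL problem with one constraint and for $0<\epsilon\le H$, Algorithm 1 with exact values stops within $2\lceil32H^2/\epsilon\rceil$ steps. Its output satisfies $\mathbb E[e_0(\pi_{\rm out})]\le\epsilon$ and $\mathbb E[e_1(\pi_{\rm out})]\le\epsilon$.*

Algorithm 1 uses the same kind of update as CRPO, and saves a factor of order $H^2\log A/\epsilon$ in the worst case. The reason is that the KL charges within a block are bounded by a telescoping sum. Appendix C proves the three upper bounds.

## 5 Conclusion

The worst-case complexity of tabular CRPO is $\Theta(H^4\log A/\epsilon^2)$, and no stepsize rule improves it. Changing the order of the steps lowers it to $\Theta(pH^2/\epsilon)$ when $p$ is small, and no further over problems of unrestricted size. These results concern softmax NPG from the uniform policy, and do not cover momentum or other optimizers. It remains open whether, for $p\ge2$, the rate of Theorem 4 can be attained using only the values observed along one run.

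# Supplementary Materials

## A Proof of Theorem 1: Immediate Switching

### A.1 Supporting Lemmas

Both lower bounds use the following **stopping problem**, with $\gamma\ge1/2$. The initial state is $s_0$.

- The waiting action $\circ$ has payoff vector $v\in[-1,1]^{p+1}$ and returns to $s_0$.
- Each of the other $A-1$ actions is an exit. Exit $a$ has payoff $g(a)\in[-1,1]^{p+1}$ and leads to a random absorbing state $\sigma\in\{\pm1\}^{p+1}$ with mean $g(a)$.
- In state $\sigma$, every action has payoff $\sigma$. Unreachable states are deleted.

Thus $Q^i_\pi(s_0,a)=Hg_i(a)$ for every exit. We set $d_i=-Hv_i$ and require

$$\frac1{p+1}\sum_{i=0}^p\big(v_i-g_i(a)\big)\ge\frac{2\epsilon}H\qquad\text{for every exit }a.\tag{2}$$

For a policy, let $q$ be its probability of exiting at $s_0$, let $\mu$ be its conditional distribution over exits, and put $\theta=q/(1-\gamma+\gamma q)$. If $q\ge1/2$, then $\theta\ge1/(2-\gamma)\ge2/3$.

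**Lemma 1.** *Every policy satisfies $e_i(\pi)=H\theta\,(v_i-\mathbb E_\mu g_i)$ for $i=0,\dots,p$. Every $\epsilon$-accurate run has an iterate with $q_t<1/2$.*

*Proof.* The Bellman equation

$$V^i_\pi(s_0)=(1-q)\big(v_i+\gamma V^i_\pi(s_0)\big)+qH\,\mathbb E_\mu g_i$$

gives $Hv_i-V^i_\pi(s_0)=H\theta(v_i-\mathbb E_\mu g_i)$. For $i\ge1$ the left side is $e_i(\pi)$. By (2), these $p+1$ quantities have a nonnegative sum, so every feasible policy has $J_0\le Hv_0$. Waiting forever is feasible and attains $Hv_0$. This proves the formula for $i=0$.

If $q\ge1/2$, the average of the $p+1$ errors is at least $2\theta\epsilon\ge4\epsilon/3$. The same bound holds in expectation for any random choice among such policies. ∎

Define

$$F_t=\log\Big(\frac1{A-1}\sum_{a\ne\circ}e^{w_t(s_0,a)}\Big).$$

**Lemma 2.** *If $\tau$ is the first index with $q_\tau<1/2$, then*

$$\log\frac A2<\sum_{t<\tau}\beta_t(v_{i_t}+2\zeta)-\frac{F_\tau}H-\frac14\sum_{t<\tau}\mathrm{KL}(\mu_t\|\mu_{t+1}).\tag{3}$$

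*Proof.* All quantities are evaluated at $s_0$. Let $L_t=\log\sum_ae^{w_t(a)}$ and $\Psi_t=w_t(\circ)-\gamma L_t$. The update gives

$$L_{t+1}-L_t=\beta_t\langle\pi_t,\bar Q_t\rangle+\mathrm{KL}(\pi_t\|\pi_{t+1}).$$

Since $Q^i_{\pi_t}(\circ)=v_i+\gamma\langle\pi_t,Q^i_{\pi_t}\rangle$, we obtain

$$\Psi_{t+1}-\Psi_t\le\beta_t(v_{i_t}+2\zeta)-\gamma\,\mathrm{KL}(\pi_t\|\pi_{t+1}),\tag{4}$$

with equality for exact runs. For $t<\tau$, the chain rule for KL divergence gives

$$\gamma\,\mathrm{KL}(\pi_t\|\pi_{t+1})\ge\gamma q_t\,\mathrm{KL}(\mu_t\|\mu_{t+1})\ge\tfrac14\mathrm{KL}(\mu_t\|\mu_{t+1}).$$

Next, $\Psi_t=\log(1-q_t)+L_t/H$ and $L_t=F_t+\log((A-1)/q_t)$. We have $F_0=0$, $1-q_0=1/A$, and $q_\tau<1/2\le q_0$. Hence

$$\Psi_\tau-\Psi_0=\log\frac{1-q_\tau}{1-q_0}+\frac{F_\tau+\log(q_0/q_\tau)}H>\log\frac A2+\frac{F_\tau}H.$$

Summing (4) over $t<\tau$ completes the proof. ∎

### A.2 Proof of Theorem 1

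Take $p=1$ and $v=(4\epsilon/H,0)$. Half of the exits are *up* exits, with $g(a)=(1,-1)$. The rest are *down* exits, with $g(a)=(-1,1)$. There are three states, (2) holds, $d_1=0$, and a down exit has $J_1=-H$.

Consider a prompt $\epsilon$-accurate run. By Lemma 1, the index $\tau\le T$ of Lemma 2 exists. Put

$$u_t=\frac12\log\frac{\mu_t(\text{up})}{\mu_t(\text{down})},$$

so that $u_0=0$ and $e_1(\pi_t)=H\theta_t\tanh u_t$. For $t<\tau$ we have $\theta_t\ge2/3$. Promptness then gives $\tanh u_t\le3/4$ at reward steps and $\tanh u_t\ge-3/4$ at cost steps.

We first bound the gain in (3). The exact action values of the exits average to zero, so Jensen's inequality gives $F_\tau\ge-\zeta\sum_{t<\tau}\beta_t$. A reward step raises $u_t$, and a cost step lowers it, by at least $\beta_t(H-\zeta)\ge7H\beta_t/8$. Define the distance moved away from zero by

$$o_t=\tfrac12\big(|u_{t+1}-u_t|+|u_{t+1}|-|u_t|\big)\ge0.$$

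Then $\sum_{t<\tau}|u_{t+1}-u_t|\le2\sum_{t<\tau}o_t$. Using $\zeta\le\epsilon/H$, we get

$$\sum_{t<\tau}\beta_t(v_{i_t}+2\zeta)-\frac{F_\tau}H\le\frac{7\epsilon}H\sum_{t<\tau}\beta_t\le\frac{16\epsilon}{H^2}\sum_{t<\tau}o_t.\tag{5}$$

We next show that

$$\mathrm{KL}(\mu_t\|\mu_{t+1})\ge\tfrac14\log\cosh o_t\qquad(t<\tau).\tag{6}$$

Merging exits of the same type cannot increase KL divergence, so

$$\mathrm{KL}(\mu_t\|\mu_{t+1})\ge\int_{u_t}^{u_{t+1}}(\tanh x-\tanh u_t)\,dx.$$

The case $o_t=0$ is trivial, and cost steps are symmetric to reward steps under $u\mapsto-u$. So consider a reward step with $o_t>0$, and put $b=\max\{u_t,0\}$. Then $u_{t+1}=b+o_t$ and $0\le\tanh b\le3/4$. The integral is at least $\int_0^{o_t}(\tanh(b+x)-\tanh b)\,dx$. For $x\ge0$,

$$\tanh(b+x)-\tanh b=\frac{(1-\tanh^2b)\tanh x}{1+\tanh b\tanh x}\ge(1-\tanh b)\tanh x\ge\frac{\tanh x}4.$$

Integrating proves (6).

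Finally, let $\kappa=256\epsilon/H^2$, which is at most $1$. Elementary maximization and $\log(1+x)\le x$ give

$$\sup_{o}\,(\kappa o-\log\cosh o)=\frac{1+\kappa}2\log(1+\kappa)+\frac{1-\kappa}2\log(1-\kappa)\le\kappa^2.$$

Substituting (5) and (6) into (3) yields

$$\log\frac A2<\frac1{16}\sum_{t<\tau}(\kappa o_t-\log\cosh o_t)\le\frac{T\kappa^2}{16}=\frac{4096\,T\epsilon^2}{H^4}.\qquad∎$$

## B Proof of Theorem 3: Arbitrary Switching

### B.1 Supporting Lemma

Let $\mathcal B$ be the vertex set of a regular $M$-gon inscribed in the unit circle, with $M\ge3$. Let $\varphi$ be half the angle between adjacent vertices, so $\varphi<4/M$. Define

$$h(x)=\log\Big(\frac1M\sum_{b\in\mathcal B}e^{\langle x,b\rangle}\Big),$$

and let $\mu^x$ be the distribution on $\mathcal B$ proportional to $e^{\langle x,b\rangle}$. Write $|x|$ for the Euclidean norm. Every direction is within angle $\varphi$ of a vertex, so

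$$h(x)\ge(1-\varphi)|x|-\log M.\tag{7}$$

**Lemma 3.** *Let $0=x_0,x_1,\dots,x_n=(X,Y)$ be points of $\mathbb R^2$ whose increments are nonnegative multiples of coordinate vectors. Then*

$$\sum_{k<n}\mathrm{KL}(\mu^{x_k}\|\mu^{x_{k+1}})\ge S-2\varphi(X+Y)-\log M,\qquad S=\frac{X^2Y^2}{2n|x_n|^3},$$

*where $S=0$ if $x_n=0$.*

*Proof.* Assume $x_n\ne0$, since the other case is trivial. The left side equals

$$h(x_n)-\sum_{k<n}\langle\nabla h(x_k),x_{k+1}-x_k\rangle.$$

The mirror lines of the polygon cut the plane into sectors of angle $\varphi$. Along any line perpendicular to a mirror, $h$ is convex and is even about the mirror. Hence $\nabla h(x)$ lies on the same closed side of each mirror as $x$, and so in the same closed sector. Also $|\nabla h(x)|\le1$ and $\nabla h(0)=0$. Writing $\hat x=x/|x|$ and $\hat0=0$, we conclude that

$$\langle\nabla h(x),y\rangle\le\langle\hat x,y\rangle+\varphi|y|\qquad(x,y\in\mathbb R^2_+).$$

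The path has length $X+Y\ge|x_n|$. By (7), the left side is therefore at least

$$\sum_{k<n}\big(|x_{k+1}|-\langle\hat x_k,x_{k+1}\rangle\big)-2\varphi(X+Y)-\log M.$$

If $x_k\ne0$ and $\omega$ is the angle between $x_k$ and $x_{k+1}$, the $k$-th summand is

$$|x_{k+1}|(1-\cos\omega)\ge\frac{|x_{k+1}|\sin^2\omega}2\ge\frac{\det(x_k,x_{k+1})^2}{2|x_n|^3}.$$

The final bound also holds when $x_k=0$. For a step parallel to an axis, $|\det(x_k,x_{k+1})|$ is the increase in the product of the two coordinates. These increases sum to $XY$, and the Cauchy–Schwarz inequality finishes the proof. ∎

### B.2 Proof of Theorem 3

Put $m=p+1$, $\delta=2\epsilon/H\le1/400$, and $M=\lceil4H/\delta\rceil$, so that $\varphi\le\delta/H$.

An exit $a$ chooses a vertex $a_{ij}\in\mathcal B$ for every pair $0\le i<j\le p$. View $a_{ij}$ as a vector of $\mathbb R^m$ supported on coordinates $i$ and $j$, and set

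$$g(a)=\frac1p\sum_{i<j}a_{ij},\qquad v=\Big(\frac1{\sqrt2}+\delta\Big)\mathbf 1.$$

Each coordinate belongs to $p$ pairs, so $g(a)\in[-1,1]^m$. Moreover $\sum_ig_i(a)\le\binom m2\sqrt2/p=m/\sqrt2$, which verifies (2). We have $\log(A-1)=\binom m2\log M$ and $A\ge16$.

Consider an exact $\epsilon$-accurate run, with $\tau\le T$ as in Lemma 2. Let $z_{t,i}=\frac Hp\sum_{k<t:\,i_k=i}\beta_k$. The exit logits are

$$w_t(s_0,a)=\sum_{i<j}\big\langle(z_{t,i},z_{t,j}),a_{ij}\big\rangle.$$

Thus $\mu_t$ is a product distribution, and both $F_t$ and $\mathrm{KL}(\mu_t\|\mu_{t+1})$ are sums over pairs.

Write $z_i=z_{\tau,i}$, let $\bar z$ be their mean, and let $T_i$ count the steps on objective $i$ before time $\tau$. Lemma 3 applies to the pair $(i,j)$ with $n=T_i+T_j$. Call its main term $S_{ij}$. Define

$$W=\sum_{i<j}(z_i+z_j)=pm\bar z,\qquad U(X,Y)=\sqrt{X^2+Y^2}-\frac{X+Y}{\sqrt2}\ge0.$$

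Then $\sum_{t<\tau}\beta_tv_{i_t}=(1/\sqrt2+\delta)W/H$. Substituting (7) and Lemma 3 into (3) gives

$$\log\frac A2<\frac1H\Big(\delta W-\sum_{i<j}U(z_i,z_j)\Big)-\frac14\sum_{i<j}S_{ij}+\Big(\frac1H+\frac12\Big)\varphi W+\Big(\frac1H+\frac14\Big)\log A.$$

Since $H\ge2$, $\varphi\le\delta/H$, and $\frac34\log A\le\log(A/2)$, it follows that

$$\sum_{i<j}U(z_i,z_j)+\frac H4\sum_{i<j}S_{ij}<2\delta W.\tag{8}$$

In particular, $\bar z>0$.

We now count the balanced coordinates. The function $U$ is convex, symmetric, and zero on the nonnegative diagonal. Jensen's inequality and (8) give

$$\sum_iU(z_i,\bar z)\le\frac2m\sum_{i<j}U(z_i,z_j)<4\delta p\bar z.$$

Both $U(1/2,1)$ and $U(2,1)$ exceed $1/24$. By convexity and homogeneity, $U(z_i,\bar z)\ge\bar z/24$ whenever $z_i\notin[\bar z/2,2\bar z]$. So fewer than $96\delta p<m/4$ indices lie outside this interval. Also, fewer than $m/4$ indices have $T_i>4T/m$.

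At least $(m+1)/2$ indices remain, and they form at least $(m^2-1)/8\ge pm/8$ pairs. For such a pair, with coordinates $X\le Y$,

$$\frac{X^2Y^2}{(X^2+Y^2)^{3/2}}\ge\frac{X^2}{2^{3/2}Y}\ge\frac{\bar z}{23},\qquad n\le\frac{8T}m.$$

Hence $S_{ij}\ge m\bar z/(368T)$ for these pairs, and $\sum_{i<j}S_{ij}\ge mW/(2944T)$. Now (8) yields

$$T>\frac{mH}{23552\,\delta}=\frac{(p+1)H^2}{47104\,\epsilon}.\qquad∎$$

## C Proofs of Theorems 2, 4 and 5: Matching Upper Bounds

### C.1 Supporting Lemmas

All runs in this appendix are exact. Write $\mathrm{KL}_s$ for the divergence between two policies at state $s$, and define

$$K_t(s)=\mathrm{KL}_s(\pi_t\|\pi_{t+1}),\qquad R_T=H\log A+H\max_s\sum_{t<T}K_t(s).$$

Also put $f_i(\pi)=V^i_{\pi^*}(\xi)-V^i_\pi(\xi)$. Then $e_0=f_0$, $e_i\le f_i$, and $|f_i|\le2H$.

At each state, $\beta_tQ^{i_t}_{\pi_t}$ and $\log(\pi_{t+1}/\pi_t)$ differ by a constant. Hence, for every policy $\pi$,

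$$\beta_t\big\langle\pi(\cdot|s)-\pi_t(\cdot|s),Q^{i_t}_{\pi_t}(s,\cdot)\big\rangle=\mathrm{KL}_s(\pi\|\pi_t)-\mathrm{KL}_s(\pi\|\pi_{t+1})+K_t(s).\tag{9}$$

**Lemma 4.** *For every policy $\pi$ and initial distribution $\rho$,*

$$\sum_{t<T}\beta_t\big(V^{i_t}_\pi(\rho)-V^{i_t}_{\pi_T}(\rho)\big)\le\sum_{t<T}\beta_t\big(V^{i_t}_\pi(\rho)-V^{i_t}_{\pi_t}(\rho)\big)\le R_T.$$

*Proof.* By (1) and (9), the middle sum equals

$$H\,\mathbb E_{s\sim\nu^\pi_\rho}\Big[\mathrm{KL}_s(\pi\|\pi_0)-\mathrm{KL}_s(\pi\|\pi_T)+\sum_{t<T}K_t(s)\Big].$$

This is at most $R_T$ because $\pi_0$ is uniform. For $\pi=\pi_T$ the expression is nonnegative, which is equivalent to the first inequality. ∎

**Lemma 5.** *For every state $s$, we have $K_t(s)\le\beta_t\big(V^{i_t}_{\pi_{t+1}}(s)-V^{i_t}_{\pi_t}(s)\big)$. Consequently, a block of steps with one objective and a constant stepsize $\beta$ adds at most $2H^2\beta$ to $R_T$.*

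*Proof.* For $\pi=\pi_{t+1}$, the right side of (9) is at least $K_t\ge0$ at every state. Apply (1) from the initial state $s$, whose own visitation weight is at least $1/H$. Within a block the resulting bounds telescope, and all values lie in $[-H,H]$. ∎

### C.2 Proof of Theorem 2

The quantity $K_t(s)$ is the log moment generating function, at $\beta_t$, of the centered action value under $\pi_t(\cdot|s)$. Hoeffding's lemma gives $K_t(s)\le\beta^2H^2/2$ with $\beta=\epsilon/H^3$. By Lemma 4,

$$\frac1T\sum_{t<T}e_{i_t}(\pi_t)\le\frac{H\log A}{\beta T}+\frac{\beta H^3}2\le\epsilon.$$

Every constraint step contributes more than $\epsilon$ to the sum. So reward steps exist, and $e_0$ averages at most $\epsilon$ over them. At each reward step, the switching rule gives $e_i\le\epsilon$ for all $i\ge1$. ∎

### C.3 Proof of Theorem 4

Let $N=\lceil3H^2/\epsilon\rceil$ and $\beta=(\log A)/H$. For $\lambda$ in the probability simplex on $\{0,\dots,p\}$, take $N$ steps of size $\beta\lambda_i$ on objective $i$, for $i=0,\dots,p$ in turn. Let $e(\lambda)$ be the error vector of the last iterate. It is continuous in $\lambda$.

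Lemma 5 gives $R_T\le3H^2\beta$. Lemma 4 then gives $\langle\lambda,e(\lambda)\rangle\le3H^2/N\le\epsilon$ for every $\lambda$.

We finish with the standard fixed-point argument for variational inequalities. By Brouwer's theorem, the map sending $\lambda$ to the Euclidean projection of $\lambda+e(\lambda)$ onto the simplex has a fixed point. There, $\langle\lambda'-\lambda,e(\lambda)\rangle\le0$ for every $\lambda'$ in the simplex. Hence $\max_ie_i(\lambda)\le\langle\lambda,e(\lambda)\rangle\le\epsilon$. ∎

### C.4 Proof of Theorem 5

A reward step is taken only if $\lambda_k>\epsilon/(8H)\ge4H/N$, so $\lambda_{k+1}>0$. Thus the stepsizes are well defined, and the algorithm stops at some $k<N$.

Let $b_k=\beta/(\lambda_k\lambda_{k+1})$, $b_{-1}=0$, and $Y_k=N\beta/\lambda_k$. Then $b_k=Y_{k+1}-Y_k$ for $k\ge0$. So at time $N+k$ the total stepsize is $Y_k$, of which $\lambda_kY_k$ was spent on the cost.

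We prove by induction that, for every $k$ reached,

$$R_{N+k}\le\frac{16H^2Y_k}N\le\frac{\epsilon Y_k}2.\tag{10}$$

Lemma 5 gives $R_N\le3H^2\beta=3H^2Y_0/N$, which covers $k=0$.

Suppose that (10) holds for all $j<k$. Let $\pi^+$ maximize the unconstrained reward from every state. Fix $s$, and put $D_j=V^0_{\pi^+}(s)-V^0_{\pi_{N+j}}(s)\in[0,2H]$. For $j<k$, Lemma 4 gives $(1-\lambda_j)D_j-2H\lambda_j\le\epsilon/2$. The algorithm did not stop at $j$, so

$$D_j\le\epsilon/2+4H\lambda_j\le8H\lambda_j.$$

The sequence $b_j$ is increasing. Lemma 5 and two summations by parts give

$$\begin{aligned}\sum_{j<k}K_{N+j}(s)&\le\sum_{j<k}b_j(D_j-D_{j+1})\le8H\sum_{j<k}(b_j-b_{j-1})\lambda_j\\&=8H\Big(b_{k-1}\lambda_k+\frac1N\sum_{j<k}b_j\Big)=\frac{8H}N\,(Y_{k-1}+Y_k-Y_0).\end{aligned}$$

Hence $R_{N+k}\le3H^2Y_0/N+8H^2(2Y_k-Y_0)/N$, which proves (10).

Applying Lemma 4 with $\pi=\pi^*$ and $\rho=\xi$, we obtain

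$$(1-\lambda_k)f_0(\pi_{N+k})+\lambda_kf_1(\pi_{N+k})\le\epsilon/2.\tag{11}$$

In particular $e_1(\pi_N)\le\epsilon/2$, so the first stopping test is not triggered at $k=0$.

If the algorithm stops at the second test, then $e_1\le\epsilon$, and (11) gives $e_0\le\epsilon/2+4H\lambda_k\le\epsilon$.

Suppose instead that it stops at the first test, at some $k\ge1$. Replacing $\lambda_{k-1}$ by $\lambda_k$ in (11) for the preceding iterate changes the left side by at most $4H/N\le\epsilon/2$. Therefore

$$(1-\lambda_k)\,\mathbb E[f_0(\pi_{\rm out})]+\lambda_k\,\mathbb E[f_1(\pi_{\rm out})]\le\epsilon.$$

By construction $\mathbb E[f_1(\pi_{\rm out})]\ge\mathbb E[e_1(\pi_{\rm out})]=\epsilon$. Since $\lambda_k<1$, we conclude that $\mathbb E[e_0(\pi_{\rm out})]\le\epsilon$. ∎
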